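# The Shortest Readout Time of a Large Qubit Register under Unitary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, as $n\to\infty$, the least mean time in which $n$ continuously measured qubits can be read out with error $\epsilon=e^{-nE}$, for every fixed $E>0$. We assume ideal detectors of strength $\kappa$, a uniformly random basis state, and arbitrary instantaneous unitary feedback on the register alone. The answer is the value of a deterministic variational problem, and permutations of the logical basis attain it. For vanishing errors $\epsilon\ge 2^{-n/2}$ it is $[4\ln2+n^{-1}\ln(1/\epsilon)]/16\kappa$, which is Burnashev's limit for communication with feedback. For large $E$ the reversibility of the control doubles the price of accuracy, and the time approaches $(E+0.8037\ldots)/8\kappa$.

---

Combes, Wiseman and Jacobs showed that a register of $n$ qubits can be read faster if its basis states are permuted during the measurement [1]. Their locally optimal algorithm keeps the runners-up at a large Hamming distance from the most likely string. They bounded its speed-up between about $n/4$ and $n$, and fitted $0.718n$ to simulations of small registers. Random open-loop permutations also give a linear speed-up [2,3]. Tilloy computed it to be $n2^{n-1}/(2^n-1)$, and obtained $n/2$ with a simple guess-and-check algorithm [4]. These results take the error $\epsilon$ to zero at fixed $n$. In that limit permutation control falls under Chernoff's theory of sequential experiments [5], and the time needed to find the right string among $2^n$ is neglected. Tilloy observed that for large registers this time dominates his algorithm unless $\epsilon$ is extremely small, and he called for a finite-time analysis.

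Here we solve the problem for large registers with $\ln(1/\epsilon)=O(n)$, where finding the string and confirming it both matter. We give an algorithm and a matching lower bound. The bound covers every unitary feedback protocol, including those that do not commute with the measurement. The closest earlier result is Burnashev's optimal time for communication with feedback [6], which is attained by a search followed by a confirmation [7]. During confirmation, however, all wrong messages are sent as the *same* signal. A unitary cannot do this, because it keeps orthogonal states orthogonal. We find exactly what this restriction costs.

As in Ref. [1], the register obeys

$$d\rho=\sum_{r=1}^n\Big(2\kappa\,dt\,\mathcal D[Z_r]\rho+\sqrt{2\kappa}\,dW_r\,\mathcal H[Z_r]\rho\Big),\tag{1}$$

where $Z_r$ is the Pauli operator of qubit $r$, $\mathcal D[Z]\rho=Z\rho Z-\rho$, and $\mathcal H[Z]\rho=Z\rho+\rho Z-2\,{\rm Tr}[Z\rho]\rho$. From now on time is measured by $s=8\kappa t$, so the rescaled records are $dY_r={\rm Tr}[Z_r\rho]\,ds+dW_r$. A protocol is any predictable choice, possibly randomized, of the accumulated control unitary $U_s$. No further qubits are available, monitored or not.

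The register is prepared in a state $|i\rangle$ drawn uniformly from $N$ known basis states, where $n^{-1}\ln N\to R\in(0,\ln2]$. The *full register* of Ref. [1] has $N=2^n$. Smaller $R$ covers readout in which some of the monitored qubits are clean ancillas [8].

The infidelity is $\Delta=1-\lambda_0$, where $\lambda_0$ is the largest eigenvalue of $\rho$. We seek the least mean $\langle T\rangle$ of a stopping time with $\langle\Delta(T)\rangle\le\epsilon$. Under permutation control, $\Delta$ is the conditional probability of misidentifying $i$. We will see that in general it is a lower bound on that probability, so our result applies to readout and purification alike.

Two facts govern the answer. The first is that many strings cannot all be strongly polarized. Let

$$\eta(x)=\ln2-\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}$$

be the entropy of a sign with mean $x$. Let $m:[0,\ln2]\to[0,1]$ be its inverse, and put $v=1-m^2$. A set of $e^{n\sigma}$ strings has mean polarization at most $m(\sigma)$. The series shows that $m^2$ and $m$ are concave and decreasing, and that

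$$|m(\sigma)-m(\sigma')|\le\sqrt{2|\sigma-\sigma'|},\qquad v(\sigma)\le\sigma/\ln2.\tag{2}$$

The second fact is that giving the likely strings a polarization $\mu$ separates them from the unlikely ones, but slows the search among them by a factor $1-\mu^2$.

Accordingly, a *schedule* of duration $D$ is a measurable function $\mu:[0,D]\to[0,1]$ such that

$$h(s):=R-\tfrac12\int_0^s(1-\mu^2)\,ds'\quad\text{satisfies}\quad h(D)=0,\qquad \mu(s)\le m(h(s)).\tag{3}$$

A *rival* starts at a time $s_0$ with $h(s_0)>0$, from $\sigma(s_0)=h(s_0)$. It chooses a measurable $\beta(s)\in[0,1]$ and evolves by

$$\dot\sigma=-\tfrac12\beta^2v(\sigma).\tag{4}$$

Its *cost*, with $m$ and $v$ evaluated at $\sigma(s)$, is

$$\begin{aligned}\mathcal C&=\tfrac12\int_{s_0}^D\big[(\mu+m)^2+(1-\beta)^2v\big]ds\\&=\int_{s_0}^D\Big[\tfrac12(1+\mu^2)+\mu m-\beta v-\dot\sigma\Big]ds.\end{aligned}\tag{5}$$

One may picture a rival as a family of $e^{n\sigma}$ wrong strings whose total probability ends at $e^{-n\mathcal C}$. Let $V(\mu)$ be the infimum of the cost over all rivals, and define

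$$\mathcal T_R(E)=\inf\{D:\ \text{some schedule of duration }D\text{ has }V(\mu)\ge E\}.\tag{6}$$

**Theorem.** *Let $n\to\infty$ and $\epsilon\to0$, with $n^{-1}\ln(1/\epsilon)\to E\in[0,\infty)$. There are permutation protocols that reach $\Delta\le\epsilon$ in mean time $\mathcal T_R(E)+o(1)$. Conversely, for any unitary feedback protocols and stopping times with $\langle\Delta(T)\rangle\le\epsilon$, we have $\Pr[T\le D]\to0$ for every $D<\mathcal T_R(E)$. Moreover,*

$$\mathcal T_R(E)\ge2R+E/2,\quad\text{with equality if }E\le\tfrac43(\sqrt2-1)\ln2=0.38\ldots,\tag{7}$$

$$\mathcal T_{\ln2}(E)\ge E+\ln2,\qquad\lim_{E\to\infty}E/\mathcal T_R(E)=1+m(R),\tag{8}$$

$$\lim_{E\to\infty}\big[\mathcal T_{\ln2}(E)-E\big]=\Psi(\sqrt2-1)=0.8037\ldots,\tag{9}$$

*where $\Psi(x)=\eta(x)+\int_0^x(1-u^2)\,{\rm artanh}(u)\,du/(2u)$.*

The right side of (7) is Burnashev's formula for these detectors. By (8), a full register cannot attain it once $E>2\ln2$.

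For comparison, consider a full register without control. The odds against the true value of qubit $r$ are $e^{-2(s+W_r)}$, with independent Wiener processes $W_r$, so $\langle T\rangle\sim nE/2$ for $E>0$. The best possible speed-up is therefore asymptotic to $nE/[2\mathcal T_{\ln2}(E)]$. This is below $n/2$ for every finite $E$, and equals $n/9$ at $\epsilon=2^{-n/2}$.

The earlier algorithms of Refs. [3,4] are slower. The guessing time of Ref. [4] diverges with $n$. Rapid random permutations produce simplex signals, whose decision-feedback exponent [9] corresponds to the time $E+R+\sqrt{R^2+2RE}$. For small $E$ this charges four times the optimal price for accuracy. For large $E$ its excess over the optimum is unbounded.

We will use three elementary properties of (6). First, cost accrues at a rate of at most 2. Second, appending a stretch with $\mu=1$ to a schedule raises $V$ by at least half the added time. Third,

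$$\mathcal T_R(E)\le\mathcal T_{R-\delta}(E-3\delta)+o(1)\qquad(\delta\to0).\tag{10}$$

To prove (10), note that $y={\rm artanh}\,m(\sigma)$ turns (4) into $d(y^2)/ds=\beta^2$. In particular, $\sigma$ never reaches zero. Given a schedule for $R-\delta$, prepend $\mu=0$ for a time $2\delta$. A rival starting in this prefix leaves it with $\sigma\in[R-\delta,R]$. Compare it with the rival that starts there from $R-\delta$ and uses the same $\beta$. Their values of $y^2$ differ by a constant that is $o(1)$, so $V$ falls by at most $o(1)$. Appending a time $o(1)$ restores $V\ge E$.

We now construct the algorithm. Take a schedule that ends with a stretch of $\mu=1$ and has $V(\mu)>E$. Its duration $D$ can be arbitrarily close to $\mathcal T_R(E)$. Divide it into stages $k=0,\ldots,K-1$ of length $\ell=D/K$, where $K$ is large but independent of $n$. Let $h_k=h(k\ell)$, and let $\mu_k$ be the root mean square of $\mu$ over stage $k$. Define

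$$[x]=\max\{0,(\lfloor Kx\rfloor-1)/K\},\qquad q_k=[\min\{\mu_k,m(h_k)\}].$$

By (2) and (3), $\mu_k-O(K^{-1/2})\le q_k\le\mu_k$.

The controller keeps a *list*, which initially holds all $N$ candidates for $i$. Each candidate $j$ removed from the list carries a rival path $\sigma_j$, defined below. In stage $k$, candidate $j$ is assigned the polarization

$$x_j=q_k\ \ \text{if listed},\qquad x_j=-[m(\sigma_j(k\ell))]\ \ \text{if removed}.$$

The *shell* $x$ consists of the strings $z\in\{\pm1\}^n$ whose sum is a fixed attainable value nearest to $nx$. It has $e^{n\eta(x)+o(n)}$ elements. A *placement* gives the candidates distinct strings $z_j$, with $z_j$ on shell $x_j$ whenever $x_j\ne0$. Every placement can be realized by a permutation. During the stage, the controller spends equal time in every placement. If none exists, it abandons the run and waits until time $D$.

The time averages over a stage satisfy

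$$\overline{\mathbf 1\cdot z_j}=nx_j+O(1),\qquad\overline{z_j\cdot z_l}=nx_jx_l+O(1)\quad(j\ne l).\tag{11}$$

Indeed, candidates on different shells are placed independently, and two on the same shell form a uniform pair of distinct elements. A candidate with $x_j=0$, given the positions of all shell candidates and of any one other, is uniform on all but an exponentially small fraction of the cube.

At the end of the stage the controller computes

$$\zeta_j=\int_{\rm stage}(z_j-x_j\mathbf 1)\cdot dY,\qquad\phi_j=\max_{0\le\beta\le1}\big(\beta\zeta_j-\tfrac12\beta^2n\ell u_j\big),$$

where $u_j=1-x_j^2\ge1/K$. Let $\beta_j$ be the maximizer. Checking the endpoint and interior cases gives

$$\phi_j\ge\tfrac12\beta_j^2n\ell u_j,\qquad\zeta_j\le\phi_j+n\ell u_j\big(\beta_j-\tfrac12\beta_j^2\big).\tag{12}$$

The path of each previously removed candidate is extended across the stage by (4), with $\beta=\beta_j$. A listed candidate is removed if $\zeta_j<n\ell u_j-n^{3/4}$. Its path is then started at the last of the times $0,\ell,\ldots,k\ell$ at which $h>0$, with $\beta=0$ until $(k+1)\ell$.

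To analyze the algorithm, fix the preparation $i$, so that $dY=z_i\,ds+dW$. Given the earlier stages, (11) shows that $\zeta_j$ is Gaussian with variance $n\ell u_j+O(1)$. Its mean is $O(1)$ for $j\neq i$, and $n\ell u_i+O(1)$ for $j=i$. Restricting $\beta$ to multiples of $1/n$ changes $\phi_j$ by $O(1)$, so the conditional mean of $e^{\phi_j}$ is $O(n)$ for $j\ne i$.

Let $\Phi_j$ be the sum of $\phi_j$ over completed stages. It is nondecreasing, so Markov's inequality gives

$$\sum_{j\ne i}e^{\Phi_j}\le Nn^{K+1}=e^{nR+o(n)}\tag{13}$$

throughout the run with high probability, meaning with probability tending to one. Also with high probability, $\zeta_i$ and $\int\mathbf 1\cdot dY$ are within $n^{3/4}$ of $n\ell u_i$ and $n\ell x_i$ in every stage. We work on these events, on which $i$ stays listed.

A candidate that stays listed through stage $k$ gains

$$\phi_j\ge\tfrac12n\ell(1-q_k^2)-o(n)\ge n(h_k-h_{k+1})-o(n).$$

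A removed candidate gains at least $n$ times the decrease of $\sigma_j$, by (12) and $u_j\ge v(\sigma_j)$. Thus, at the start of stage $k$, listed candidates have $\Phi_j\ge n(R-h_k)-o(n)$ and removed ones have $\Phi_j\ge n(R-\sigma_j)-o(n)$.

By (13), the list has at most $e^{nh_k+o(n)}$ members, and at most $e^{n\sigma+o(n)}$ removed candidates have $\sigma_j\le\sigma$. The margin $1/K$ in $[x]$ therefore leaves room on every shell, and the run is not abandoned. Furthermore, no $j\ne i$ stays listed through a stage with $h_k=0$, since the further gain $n\ell/2K$ would violate (13). So every wrong candidate is removed, and its path starts at most two stages before its removal.

In stage $k$ the log-likelihood ratio of $j$ to $i$ increases by $\int(z_j-z_i)\cdot dY=\zeta_j-n\ell(1-q_kx_j)+o(n)$. By (12), this is at most

$$\phi_j-\tfrac12n\ell(1-q_k^2)-\tfrac12n\ell\big[(q_k-x_j)^2+(1-\beta_j)^2u_j\big]+o(n).$$

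Summed over stages, the second term is at most $-nR$. The third is at most $-n[\mathcal C_j-O(K^{-1/2})]$, where $\mathcal C_j\ge V(\mu)$ is the cost of the path $\sigma_j$. To see this, discard the initial part of the path, which costs at most $4\ell$. On the rest use (2), together with $\int_{\rm stage}(\mu+a)^2ds\le\ell(\mu_k+a)^2$ for constant $a\ge0$. Now sum over $j$ using (13). For large $K$, the sum $\Omega$ of the likelihood ratios of all wrong candidates satisfies

$$\Omega\le e^{-nE'}\quad\text{with high probability, for some }E'>E.\tag{14}$$

To control the mean time, repeat the run, starting each time with a full list. Given $i$, the runs are independent and identically distributed. The posterior odds against $i$ are at most the product of their values of $\Omega$. Since $\langle\Omega\rangle\le N$, the variable $X=\max\{\ln\Omega,-nE'\}$ has mean $-nE'+o(n)$.

Consider the first run after which the sum of the $X$'s is at most $-nE'$. That sum always exceeds $-2nE'$, and with high probability it equals $-nE'$. By Wald's identity, the mean number of runs tends to one. By then $\Delta\le e^{-nE'}\le\epsilon$. This proves the first assertion of the theorem.

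We next show that no unitary feedback does better. We use linear quantum trajectories [10] in the frame that follows the control. The measurement operator $M:\mathbb C^N\to\mathbb C^{2^n}$ starts as the inclusion and obeys

$$dM=\sum_r\big(\tfrac12U^\dagger Z_rU\,dY_r-\tfrac18ds\big)M.$$

The matrix $G=M^\dagger M$ is positive definite. Given preparation $i$, the record has density $G_{ii}$ relative to Wiener measure. With the isometry $J=UMG^{-1/2}$ and $B_r=J^\dagger Z_rJ$, we have $dG=\sum_rG^{1/2}B_rG^{1/2}dY_r$. Hence $\pi=G/{\rm Tr}\,G$ obeys

$$d\pi=\sum_r\pi^{1/2}(B_r-b_r)\pi^{1/2}dW_r,\qquad b_r={\rm Tr}[\pi B_r].\tag{15}$$

It has the same nonzero eigenvalues as $\rho$. The posterior probability of $i$ is $\pi_{ii}\le\lambda_0$, which shows that $\Delta$ bounds the readout error from below.

Since $\pi$ is a martingale, $\Delta$ is a supermartingale. Continuing the measurement past $T$, we get $\langle\Delta(D)1_{T\le D}\rangle\le\epsilon$. It therefore suffices to prove that $\Delta(D)/\epsilon\to\infty$ in probability.

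Reversibility enters through one inequality. Let $\tau$ be any state on $\mathbb C^N$, with von Neumann entropy $H(\tau)$, and now write $x_r={\rm Tr}[\tau B_r]$. Subadditivity applied to $J\tau J^\dagger$ gives $H(\tau)\le\sum_r\eta(x_r)$. Since $\eta$ is concave as a function of $x^2$,

$$|x|/\sqrt n\le m(H(\tau)/n).\tag{16}$$

We apply (16) to powers of the state. Rényi entropies were used as control objectives for a qubit in Ref. [11]; here we need a continuum of orders at once. Suppose that a positive definite matrix obeys

$$d\omega=\sum_r\omega^{1/2}(C_r\,dW_r-A_r\,ds)\,\omega^{1/2},\tag{17}$$

with $C_r$ and $A_r$ Hermitian. For $\theta\ge1/2$ put

$$F(\theta)=\frac\theta n\ln{\rm Tr}\,\omega^{1/\theta},\qquad\tau=\frac{\omega^{1/\theta}}{{\rm Tr}\,\omega^{1/\theta}},\qquad c_r={\rm Tr}[\tau C_r].$$

The function $F$ is convex, with $F'=H(\tau)/n$. Itô's formula gives

$$n\,dF=c\cdot dW-\sum_r\Big\{{\rm Tr}[\tau A_r]+\frac{\theta-1}{2\theta}Q_r+\frac{c_r^2}{2\theta}\Big\}ds,\qquad0\le Q_r\le{\rm Tr}[\tau C_r^2].\tag{18}$$

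To check this, set $p=1/\theta$ and work in an eigenbasis of $\omega$, with eigenvalues $\omega_j$. The divided-difference formula [12] gives the second-order term of $d\,{\rm Tr}\,\omega^p$ as

$$-\frac p2\sum_{r,j,l}|(C_r)_{jl}|^2(\omega_j\omega_l)^{p/2}\,\frac{\sinh[(1-p)u_{jl}]}{\sinh u_{jl}}\,ds,\qquad u_{jl}=\tfrac12\ln\frac{\omega_j}{\omega_l}.$$

For $|1-p|\le1$ the ratio of hyperbolic sines is $1-p$ times a number in $[0,1]$. Also $(\omega_j\omega_l)^{p/2}\le(\omega_j^p+\omega_l^p)/2$. This gives (18). In our applications $\|C_r\|\le2$, so $|c|^2\le4n$.

Fix $D<\mathcal T_R(E)$. By (10), choose $\delta\in(0,R)$ with $D<\mathcal T_{R-\delta}(E-3\delta)$. The argument has five steps, and all estimates are uniform in the protocol.

*1. The protocol determines a schedule.* Put $\mu=|b|/\sqrt n$ and $h=R-\delta-\frac12\int_0^s(1-\mu^2)ds'$ until the first time $s_1$ at which $h=0$. Afterwards put $\mu=1$.

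Apply (18) to $\omega=\pi$, with $\theta=1-\alpha$ and $\alpha=n^{-1/4}$. Here $c=x-b$ and $Q_r\le1-x_r^2+c_r^2$. The Rényi entropy per qubit, $-F/\alpha$, starts at $R+o(1)$. By Cauchy–Schwarz, its drift is at least

$$\frac1{2n\theta}\Big(\frac\theta\alpha|c|^2+|x|^2-n\Big)\ge\frac{|b|^2}{2n}-\frac1{2\theta}.$$

Its martingale part has quadratic variation at most $4D/\sqrt n$. By Doob's inequality, with high probability $-F/\alpha\ge h+\delta/2$ up to time $\min\{s_1,D\}$. Since $H(\pi)/n\ge-F/\alpha$ and $\lambda_0\le e^{nF}$, on that interval

$$H(\pi)/n\ge h+\delta/2,\qquad\lambda_0\le1/2.\tag{19}$$

If $s_1>D$, this gives $\Delta(D)\ge1/2$, as required. Otherwise (16) and (19) show that $\mu$ is a schedule of duration $D$ for $R-\delta$. Therefore $V(\mu)<E-3\delta$.

*2. A differential inequality holds up to time $s_1$.* For $\theta\ge1$ define

$$\Gamma(\theta,\sigma)=\tfrac12(1+\mu^2)+\mu\,m(\sigma)-\frac{v(\sigma)}{2\theta},$$

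which is concave and decreasing in $\sigma$. For $\omega=\pi$, the sum in (18) is at most

$$\tfrac12(n+|b|^2)-b\cdot x-\frac{n-|x|^2}{2\theta}.$$

By (16) this is at most $n\Gamma(\theta,F')$. In particular, with $\nu=(\ln2)/n$,

$$dF\ge-\Gamma\big(\theta,(F'-\nu)_+\big)\,ds+c\cdot dW/n.\tag{20}$$

*3. The same inequality holds after $s_1$, once the true state is removed.* We must now exclude the dominant eigenvalue, which would hide the rest of the spectrum. Condition on the preparation $i$, and put

$$\hat G=G/G_{ii},\qquad\psi=\hat G^{1/2}|i\rangle,\qquad\Pi=1-\psi\psi^\dagger,\qquad a_r=\psi^\dagger B_r\psi,\qquad\chi_r=\Pi B_r\psi.$$

Given $i$, the Wiener noise is $dW=dY-a\,ds$, and $\hat G$ obeys (15) with $a$ in place of $b$. For $s\ge s_1$ take the Schur complement

$$\omega=\pi_{ii}(s_1)\big(\hat G-\hat G|i\rangle\langle i|\hat G\big)=\pi_{ii}(s_1)\,\hat G^{1/2}\Pi\hat G^{1/2},$$

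which is positive definite on $|i\rangle^\perp$. Identify this space with $\psi^\perp$ by the polar decomposition of $\Pi\hat G^{1/2}$. Since $d\hat G|i\rangle=\sum_r\hat G^{1/2}\chi_r\,dW_r$, Itô's formula gives (17) with

$$C_r=B_r'-a_r,\qquad A_r=\chi_r\chi_r^\dagger,\qquad\text{where }B'_r=\Pi B_r\Pi.$$

Let $\Lambda(\tau)$ be the sum in (18) with $Q_r$ replaced by ${\rm Tr}[\tau C_r^2]$. It is a convex function on all states $\tau$. Because $A_r\le1-B_r'^2$ and $\frac12C_r^2\le B_r'^2+a_r^2$, we always have $\Lambda\le2n=n\Gamma(\theta,0)$.

If $\|\tau\|\le1/2$, then ${\rm Tr}[\tau A_r]\le(1-a_r^2)/2$. Using (16) and $\mu=1$,

$$\Lambda(\tau)\le n-a\cdot x-\frac{n-|x|^2}{2\theta}\le n\Gamma(\theta,H(\tau)/n).$$

Any other $\tau$ is a mixture of its top eigenprojector, with weight $\xi=2\|\tau\|-1$, and a state $\tau'$ of norm $1/2$. Then $H(\tau)\le\ln2+(1-\xi)H(\tau')$. Convexity of $\Lambda$ and concavity of $\Gamma$ give $\Lambda(\tau)\le n\Gamma(\theta,(1-\xi)H(\tau')/n)$. Thus (20) holds again.

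At time $s_1$, the new $\omega$ is $\pi$ minus a positive matrix of rank one. Interlacing gives

$${\rm Tr}\,\omega^{1/\theta}\ge{\rm Tr}\,\pi^{1/\theta}-\lambda_0^{1/\theta}\ge(1-\lambda_0)\,{\rm Tr}\,\pi^{1/\theta}.$$

By (19), the change of $\omega$ lowers $F(\theta)$ by at most $\theta\nu$.

*4. Each rival bounds the final spectrum.* Fix a deterministic solution of (4) on $[s_0,D]$ with $\sigma(s_0)\in(0,R-\delta]$. Let $\hat\sigma=\sigma$ before $s_1$ and $\hat\sigma=\sigma-\nu$ afterwards. Consider the smoothed Legendre transform

$$g=\frac1{\sqrt n}\ln\int_1^\infty\exp\big\{\sqrt n\,[(\theta-1)\hat\sigma-F(\theta)]\big\}\,d\theta.$$

The integrand decays exponentially, because $F'(\infty)\ge n^{-1}\ln(N-1)>\sigma$. So $g$ is a smooth function of $\omega$ and $\hat\sigma$. Let $w(\theta)$ be the normalized integrand. By (20), the drift of $g$ is at most

$$\int_1^\infty w\,\big[(\theta-1)\dot\sigma+\Gamma(\theta,(F'-\nu)_+)\big]\,d\theta+2/\sqrt n.$$

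Put $\gamma(\theta)=-\partial_\sigma\Gamma(\theta,\sigma)\ge0$. Both $\gamma$ and $\gamma'$ are uniformly bounded, since the path stays in a compact subset of $(0,\ln2)$. Concavity gives

$$\Gamma(\theta,(F'-\nu)_+)\le\Gamma(\theta,\sigma)+\gamma\,(\hat\sigma-F'+2\nu).$$

Since $w\,(\hat\sigma-F')=w'/\sqrt n$, integration by parts gives

$$\int w\gamma\,(\hat\sigma-F')\,d\theta=-\frac{\gamma(1)w(1)+\int w\gamma'\,d\theta}{\sqrt n}\le O(n^{-1/2}).$$

Finally, (4) and $\theta\beta^2+1/\theta\ge2\beta$ give

$$(\theta-1)\dot\sigma+\Gamma(\theta,\sigma)\le\tfrac12\big[(\mu+m)^2+(1-\beta)^2v\big].$$

The martingale part of $g$ has quadratic variation at most $4D/n$. By step 3, $g$ jumps up by at most $\nu$ at $s_1$. So with high probability, whenever $s_0<s_1\le D$,

$$g(D)\le g(s_0)+\mathcal C+o(1).$$

Suppose also that $\sigma(s_0)\le h(s_0)+\delta/4$. At time $s_0$, convexity and (19) give $F(\theta)\ge(\theta-1)(\sigma+\delta/4)$, so $g(s_0)\le0$ for large $n$. At time $D$, the bound $F'\le\ln2$ gives $g\ge-F(1)-o(1)$. Hence

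$${\rm Tr}\,\omega(D)\ge e^{-n\mathcal C-o(n)}.\tag{21}$$

*5. Finitely many rivals suffice.* The schedule is random, so we need a fixed finite family of paths that serves every schedule. Given a schedule, take a rival of cost at most $V(\mu)+\delta/3$. Extend it backwards with $\beta=0$ to a grid of mesh $\delta/6$. This adds at most $\delta/3$ to its cost and leaves $0<\sigma(s_0)\le h(s_0)$.

For fixed $s_0$, the cost is $\int(\frac12\mu^2+\mu m)\,ds$ plus a bounded number independent of $\mu$. The functions $m(\sigma(s))$ are monotone and bounded, so they form a totally bounded subset of $L^1$. Consequently there is a finite family, independent of $n$, that contains for every schedule a path with

$$h(s_0)>0,\qquad\sigma(s_0)\le h(s_0)+\delta/4,\qquad\mathcal C\le V(\mu)+\delta.$$

Apply (21) to this family. With high probability, $s_1\le D$ implies ${\rm Tr}\,\omega(D)\ge e^{-n(E-2\delta)-o(n)}$.

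It remains to return to $\Delta$. We have

$${\rm Tr}\,\omega(D)=\frac{\pi_{ii}(s_1)}{\pi_{ii}(D)}\Big[1-\frac{(\pi^2)_{ii}}{\pi_{ii}}\Big]_{s=D}.$$

Given the record, $i$ has distribution $\pi_{ii}(D)$. The first factor therefore has conditional mean 1, and the second has conditional mean $1-{\rm Tr}\,\pi^2\le2\Delta$. By Markov's inequality, ${\rm Tr}\,\omega(D)\le n^2\Delta(D)$ except with probability $3/n$. Thus, with high probability,

$$\Delta(D)\ge\min\{1/2,\ e^{-n(E-\delta)}\}.$$

The ratio of the right side to $\epsilon$ diverges, which proves the converse.

We finally evaluate $\mathcal T_R(E)$. The function $h$ cannot vanish before time $2R$. Rivals that start just before it vanishes give $V\le2(D-2R)$, which is the inequality in (7).

For equality, take the two-phase schedule, with $\mu=0$ until time $2R$ and $\mu=1$ afterwards. Consider a rival with $\sigma_0=\sigma(s_0)$ and $\sigma_1=\sigma(2R)$. It spends a time $2\sigma_0$ in the first phase. By Cauchy–Schwarz, (4) and (2),

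$$\Big(\int_{s_0}^{2R}\beta v\,ds\Big)^2\le4\sigma_0\int_{\sigma_1}^{\sigma_0}v\,d\sigma\le2(\sigma_0^2-\sigma_1^2).$$

By (5), its cost in that phase is at least

$$2\sigma_0-\sigma_1-\sqrt{2(\sigma_0^2-\sigma_1^2)}\ \ge\ (\sqrt2-1)\sigma_1.\tag{22}$$

In the second phase its cost accrues at a rate of at least

$$\tfrac12(1+m)^2\ge2-\tfrac32v\ge2-\frac{3\sigma_1}{2\ln2}.$$

If that phase lasts $E/2$, the total cost is at least $E$ whenever $3E/(4\ln2)\le\sqrt2-1$. This proves (7).

Under any schedule, the rival with $s_0=0$ and $\beta=0$ costs at most $D[1+m(R)]$. When $R=\ln2$ it costs exactly $D-\ln2$. Under the two-phase schedule, Cauchy–Schwarz gives $\int\beta v\,ds\le\sqrt{2RD}$, so every rival has

$$\mathcal C\ge(D-2R)[1+m(\sigma_1)]-\sqrt{2RD}.\tag{23}$$

Since $m(\sigma_1)\ge m(R)$, these statements prove (8).

For (9), set $R=\ln2$. The function $\Psi$ has $\Psi(0)=\ln2$ and takes its maximum $\Psi_*$ at $\sqrt2-1$. Along any rival,

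$$m-\beta v-\dot\sigma=-\frac{d\Psi(m)}{ds}+\frac{(2m-\beta v)^2}{4m},\tag{24}$$

where the last term is read as zero while $m=0$.

Consider a rival that starts at time zero and waits with $\beta=0$. It then uses $\beta=1$ for an arbitrarily short time, and follows $\beta=2m/v\le1$ until $m=\sqrt2-1$. For large $D$, the wait can be chosen so that it finishes at $D$. Using $\mu\le1$, (3), (5) and (24), we get $V(\mu)\le D-\Psi_*+o(1)$ for every schedule as $D\to\infty$.

For the reverse inequality, take the two-phase schedule. By (23), any rival with cost at most $D$ has $m(\sigma_1)=o(1)$, so both $\sigma_0$ and $\sigma_1$ tend to $\ln2$. Its first phase costs at least $\ln2-o(1)$, by the left side of (22). Its second costs at least $D-\ln2-\Psi_*-o(1)$, by (24). Hence $V\ge D-\Psi_*-o(1)$. This proves (9) and completes the proof of the theorem. ∎

In summary, we have found the limiting readout time of a large, ideally monitored register at every finite error exponent, and shown that general unitaries do no better than permutations. Reversibility is free for errors down to at least $2^{-n/2}$. For a full register it eventually halves the rate at which accuracy is gained. Outside the range in (7), our answer is the variational formula (6), which we have not reduced to closed form. The algorithm needs a number of feedback rounds per run that is independent of $n$, but it uses arbitrary permutations and exponential memory. Whether efficient circuits can attain the same time remains open.
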